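# Damped Double Greedy Is Parallel in Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Double greedy maximizes a non-negative submodular function on $N$ elements within the optimal factor $1/2$, but each of its decisions depends on all earlier ones. Pan, Jegelka, Gonzalez, Bradley and Jordan gave two parallel versions. One is coordination-free but may lose its whole guarantee. The other reproduces a serial run but may yield no speedup.

We show that both drawbacks can be removed by changing the acceptance probability and letting threads revisit their elements. For every non-negative submodular function and every order fixed in advance, the resulting *damped* serial algorithm has expected ratio at least $1/2-\varepsilon$. After one preliminary round of queries, threads that never lock or wait reach exactly its output within $O(\varepsilon^{-1/2}\log(N/\varepsilon))$ epochs (parallel passes), with high probability and under arbitrary delays. Weaker damping gives the full ratio $1/2$ in $O(\sqrt N\log N)$ epochs. For small fixed $\varepsilon$ and a worst-case starting state, the rate $\varepsilon^{-1/2}\log N$ is optimal for this iteration among smooth, symmetric, scale-invariant acceptance rules.

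## 1 Introduction

Graph cuts, coverage with costs and many diversity objectives are submodular but not monotone. For such a function $F\ge0$ with maximum $F^*$, the randomized double greedy algorithm [2] returns expected value at least $F^*/2$. No better constant is possible with polynomially many value queries [3]. The algorithm is a single serial scan, which makes it hard to use on many processors.

Pan et al. [1] proved two theorems about running this scan concurrently. Their coordination-free algorithm CF-2g satisfies
$$E[F(A_{CF})]\ge \tfrac12F^*-\tfrac14\textstyle\sum_i E[\rho_i],$$
where $\rho_i$ is the error that stale reads cause in the $i$-th marginal [1, Theorem 6.1]. Its ratio can tend to zero as threads are added [1, Appendix H.2]. Their concurrency-controlled algorithm CC-2g is equivalent to a serial run and keeps the ratio $1/2$ [1, Theorem 6.2]. However, it repairs failed transactions one at a time, and nearly all transactions can fail.

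Later algorithms reach ratio $1/2-\varepsilon$ in few synchronous rounds, most recently $O(\log(1/\varepsilon))$ [4, 5, 7]. They optimize a fractional relaxation and give up equivalence with a serial scan. That equivalence is useful, because one serial pass with the same random bits can then replay or check a parallel computation.

We obtain serial equivalence and logarithmic depth together, in any prescribed order. Our contributions are the following.

1. **A coordination-free algorithm whose staleness error vanishes.** For every non-negative submodular $F$, the error decays geometrically in the number of epochs. The bound does not depend on $N$, on the number of threads or on the delays.
2. **Exact serial equivalence with a worst-case speedup.** With high probability the output equals that of the damped serial algorithm after $O(\varepsilon^{-1/2}\log(N/\varepsilon))$ epochs at ratio $1/2-\varepsilon$, or after $O(\sqrt N\log N)$ epochs at ratio $1/2$. We assume nothing about the sparsity or range of $F$, and we neither shuffle nor reorder the elements.
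3. **A matching lower bound.** For small fixed $\varepsilon$, every smooth, symmetric, scale-invariant rule with ratio $1/2-\varepsilon$ needs $\Omega(\varepsilon^{-1/2}\log N)$ epochs on some instance and starting state.

There are two costs relative to [1]. The serial algorithm that we reproduce uses a different acceptance probability from [2], since with the original one our iteration can need $N-1$ epochs. Also, each element is evaluated in every epoch instead of only once.

## 2 Submodular maximization and double greedy

Let $V=\{1,\dots,N\}$ with $N\ge2$, numbered in the prescribed order. Let $F:2^V\to\mathbb R_{\ge0}$ be submodular: $F(X\cup e)-F(X)$ is nonincreasing in $X\subseteq V\setminus e$. Write $X_{<e}$ for the elements of $X$ before $e$, and similarly $V_{>e}$ and $V_{\ge e}$. Define
$$\Delta_+(e,X)=F(X_{<e}\cup e)-F(X_{<e}),\qquad \Delta_-(e,X)=F(X_{<e}\cup V_{>e})-F(X_{<e}\cup V_{\ge e}).$$
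By submodularity, $\Delta_+$ is nonincreasing in $X$ and $\Delta_-$ is nondecreasing in $X$. Moreover, the pair $\Delta(e,X)=(\Delta_+(e,X),\Delta_-(e,X))$ lies in the half-plane $H=\{(a,b):a+b\ge0\}$.

Each element has a *seed* $u_e$. The seeds are independent and uniform on $[0,1)$, and are drawn once, after the order is fixed. An *acceptance rule* $p:H\to[0,1]$ defines a serial algorithm.

> **Algorithm 1: serial double greedy with rule $p$**
> 1. Set $S=\emptyset$.
> 2. For $e=1,\dots,N$, add $e$ to $S$ if $u_e<p(\Delta(e,S))$.

The output $S$ is the unique set for which $e\in S\iff u_e<p(\Delta(e,S))$ holds for all $e$. The rule of [2] is $[a]_+/([a]_++[b]_+)$.

### 2.1 The damped rule

Let
$$M=\max_e\max\{|F(\{e\})-F(\emptyset)|,\ |F(V)-F(V\setminus e)|\}.$$
One preliminary round of $2N+2$ queries computes $M$. Every marginal of $F$ lies in $[-M,M]$, and $M\le F^*$. We assume $M>0$, since otherwise $F$ is constant. For a parameter $\gamma\in(0,1/2]$, put
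$$p(a,b)=\frac12+(1-\gamma)\,\frac{a-b}{4\max\{a,b,\delta\}},\qquad \delta=\frac{\gamma^2M}{N}. \tag{1}$$
On $H$ we have $|a-b|\le2\max\{a,b\}$, so $\gamma/2\le p\le1-\gamma/2$. We call Algorithm 1 with this rule **Ser-d2g**. Unless stated otherwise, $p$ is the rule (1) and $S$ is its output.

## 3 Concurrency model

Threads share a bit array $X$, which we identify with a subset of $V$. Only reads and writes of single bits are atomic. A *transaction* on $e$ reads bits of $X$ at arbitrary moments, computes, and ends by writing the bit of $e$. Each element belongs to one thread, so two transactions on the same element never overlap.

Time is measured in *epochs*. Let $t_0$ be the starting time. Let $t_k$ be the first time by which every element has completed a transaction that began at or after $t_{k-1}$. We assume only that each $t_k$ is finite. An adversary who knows $F$ and all the seeds may choose both the schedule and the initial contents of $X$.

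In the *lock-step* schedule, each epoch has one transaction per element, and all its reads precede all its writes.

## 4 CF-d2g: coordination-free damped double greedy

> **Algorithm 2: CF-d2g.** Each thread cycles through its elements. For element $e$:
> 1. Read the bits of $1,\dots,e-1$. Let $R$ be the set of those read as 1.
> 2. Write 1 to the bit of $e$ if $u_e<p(\Delta(e,R))$, and write 0 otherwise.

A transaction makes four queries and reuses the same seed each time. One in-order pass by a single thread is Ser-d2g. If no bit changes during a whole epoch, then $X$ satisfies the condition that characterizes $S$, so $X=S$.

## 5 CC-d2g: certified decisions

Our second algorithm makes only final decisions, and it is also our tool for analyzing the first. Like CC-2g [1], it compares a seed with lower and upper thresholds. An undecided element is simply retried in the next round.

For $L\subseteq U\subseteq V$, define
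$$\mathcal B(e;L,U)=\big([\Delta_+(e,U),\Delta_+(e,L)]\times[\Delta_-(e,L),\Delta_-(e,U)]\big)\cap H .$$
Eight queries determine this region. It contains $\Delta(e,X)$ whenever $L_{<e}\subseteq X_{<e}\subseteq U_{<e}$.

> **Algorithm 3: CC-d2g.** Set $L_0=\emptyset$ and $U_0=V$. For $k=0,1,\dots$, until $L_k=U_k$:
> 1. For all $e$ in parallel, let $\ell_k(e)$ and $h_k(e)$ be the minimum and maximum of $p$ on $\mathcal B(e;L_k,U_k)$.
> 2. Set $L_{k+1}=\{e:u_e<\ell_k(e)\}$ and $U_{k+1}=\{e:u_e<h_k(e)\}$.

For the analysis we continue the recursion for all $k$. Let $K=\min\{k:L_k=U_k\}$.

**Lemma 5.1.** For every $k$, $L_k\subseteq L_{k+1}\subseteq S\subseteq U_{k+1}\subseteq U_k$, and $\ell_k(e)\le\ell_{k+1}(e)\le h_{k+1}(e)\le h_k(e)$. The sets $(L_k)_{<e}$ and $(U_k)_{<e}$, and hence $\ell_k(e)$ and $h_k(e)$, depend only on $u_1,\dots,u_{e-1}$.

**Lemma 5.2.** In every execution of CF-d2g, $L_k\subseteq X\subseteq U_k$ at all times from $t_k$ on.

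Both lemmas are proved in Appendix A. Thus CC-d2g returns $S$ after $K$ rounds, and CF-d2g holds $S$ permanently after $K$ epochs.

## 6 Analysis of the algorithms

**Theorem 6.1 (main theorem).** Let $F$ be non-negative and submodular, and fix any order. The following hold for CF-d2g with any number of threads, any schedule and any initial memory.

1. Let $0<\varepsilon\le1/2$ and $\gamma=\sqrt{\varepsilon/2}$. After $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ epochs, $E[F(X)]\ge(\frac12-\varepsilon)F^*$.
2. With the same $\gamma$, after $O(\varepsilon^{-1/2}\log(N/\varepsilon))$ epochs, $X$ equals the output of Ser-d2g with probability at least $1-1/N$.
3. Let $\gamma=1/(256\sqrt N)$. After $O(\sqrt N\log N)$ epochs, $E[F(X)]\ge\frac12F^*$, and $X$ equals the output of Ser-d2g with probability at least $1-1/N$.

CC-d2g always returns the output of Ser-d2g. It uses at most $8N$ queries per round, and its number of rounds obeys the bounds in parts 2 and 3 with probability at least $1-1/N$.

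The theorem combines a serial guarantee with a convergence bound.

### 6.1 Approximation of Ser-d2g

**Theorem 6.2.** For every non-negative submodular $F$, every order and every $\gamma\in(0,1/2]$,
$$E[F(S)]\ge\Big(\frac12-\gamma^2+\frac1{50000N}\Big)F^*.$$

The proof is in Appendix B. Each step of the usual analysis has slack quadratic in $\Delta_+-\Delta_-$, which is why damping by $\gamma$ costs only $\gamma^2$. A martingale argument shows that the expected total slack is $\Omega(F^*/N)$ once $\min F$ is normalized to zero. We have not optimized the constants.

### 6.2 Serial equivalence and scalability

**Theorem 6.3.** Under the same assumptions, for every $k\ge0$,
$$E\Big[\max_{L_k\subseteq X\subseteq U_k}|F(X)-F(S)|\Big]\le\frac{18}{\gamma^2}e^{-\gamma k/2}F^*,\qquad P(K>k)\le\frac{18N^2}{\gamma^4}e^{-\gamma k/2}.$$

The proof, in Appendices C and D, rests on a conservation law. Give each undecided element the weight $\Delta_+(e,L_k)+\Delta_-(e,U_k)$. The total weight exactly equals a sum of the uncertainties that these elements cause in later marginals. Under rule (1), those uncertainties leave at most a $1-\gamma/2$ fraction of that weight undecided in the next round, in expectation.

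*Proof of Theorem 6.1.* By Lemma 5.2 and Theorems 6.2 and 6.3, after $k$ epochs
$$E[F(X)]\ge\Big(\frac12-\gamma^2+\frac1{50000N}-\frac{18}{\gamma^2}e^{-\gamma k/2}\Big)F^*.$$
For $k\ge\frac2\gamma\ln(18/\gamma^4)$ the last term is at most $\gamma^2$, which gives part 1.

For $k\ge\frac2\gamma\ln(18N^3/\gamma^4)$ we have $P(K>k)\le1/N$, and the last term is at most $\gamma^2/8$. This gives part 2 and the claims about CC-d2g. It also gives part 3, because there $\frac98\gamma^2<1/(50000N)$. ∎

### 6.3 The rate is optimal

**Example: max graph cut.** Let $F$ be the cut function of a path, ordered from one end. An interior vertex has $\Delta=(2,0)$ or $(0,2)$, according to the decision on its predecessor.

The rule of [2] therefore makes each vertex after the first negate its predecessor. In lock-step from $X=\emptyset$, the last two bits agree for $N-2$ epochs, although they differ in the serial solution. In CC-2g, every interior transaction whose predecessor is still in flight fails. Under rule (1), an interior vertex with seed outside $[1/4,3/4]$ ignores its predecessor, so the chain of dependencies breaks.

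More generally, call a rule *regular* if there is an odd, continuously differentiable function $\psi$ on $(-\frac12,\frac12)$, independent of the instance, such that
$$p(a,b)=\frac12+\psi\Big(\frac{a-b}{2(a+b)}\Big)\quad\text{whenever } a,b>0\text{ and }a+b\ge M/2 .$$
The rule of [2] is regular with $\psi(x)=x$. For fixed $\gamma$, rule (1) is regular with $\psi(x)=(1-\gamma)x/(1+2|x|)$.

**Theorem 6.4.** Fix $0<\varepsilon\le1/256$. Suppose Algorithm 1 with a regular rule has expected ratio at least $1/2-\varepsilon$ for all non-negative submodular functions and all orders. Then for arbitrarily large $N$ there are an instance and an initial memory such that, with probability $1-o(1)$, Algorithm 2 in lock-step with that rule needs more than $\varepsilon^{-1/2}(\ln N)/400$ epochs to reach the serial output.

The proof is in Appendix E. The bound concerns this iteration and does not apply to arbitrary query algorithms.

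## 7 Related work

**Concurrent double greedy.** The closest work is that of Pan et al. [1]. The transactional view, the goal of serial equivalence and the use of submodularity to bracket an acceptance probability all come from there. They bound the expected number of failed transactions in terms of a delay bound and the number of elements on which each element depends. Our bounds involve neither quantity. We know of no earlier polynomial speedup, valid for every function and every prescribed order, for reproducing a double greedy run of ratio near $1/2$.

**Adaptive complexity.** Chen, Feldman and Karbasi [4] and Ene, Nguyen and Vladu [5] obtain ratio $1/2-\varepsilon$ in $\tilde O(1/\varepsilon)$ rounds. Ene and Nguyen [7] reduce this to a constant in expectation and to an optimal $O(\log(1/\varepsilon))$ on every run. If only the objective value matters, their round bound is better than ours. What we add is exact agreement with a one-pass serial algorithm.

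The quadratic slack in the double greedy inequality is exploited in [6] and [7]. The latter also observes that acceptance probabilities can be clipped without losing the ratio $1/2$. Bounding the initial potential with a sparse random sample is an idea from [4, 5].

**Exact parallel simulation.** Blelloch, Fineman and Shun [8] show that greedy independent set has small dependency depth in a random order. Feng, Hayes and Yin [9] and Liu and Yin [10] reproduce Markov chain trajectories in parallel under Lipschitz or Dobrushin-type conditions on the instance. Algorithm 2 is a fixed-seed iteration of the kind used in [10]. The sets $(L_k,U_k)$ are analogous to a bounding chain [11], and Lemma 5.2 is the nested-box argument for asynchronous iterations [12]. The new ingredients here are rule (1) and the proof that it contracts for every submodular function.

## 8 Conclusion and future work

Damping makes double greedy both coordination-free and reproducible in any fixed order, with logarithmic depth at ratio $1/2-\varepsilon$ for each fixed $\varepsilon$. We do not know whether $\sqrt N\log N$ is the best depth at ratio exactly $1/2$ in a prescribed order. We also do not know whether the total number of queries can be made linear in that setting. The algorithms have not been evaluated experimentally.

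## A Proofs that $L_k$ and $U_k$ bound every execution

*Proof of Lemma 5.1.* Each claim follows by induction on $k$.

If $L_k\subseteq S\subseteq U_k$, then $\ell_k(e)\le p(\Delta(e,S))\le h_k(e)$ for every $e$. Hence $L_{k+1}\subseteq S\subseteq U_{k+1}$.

Clearly $L_0\subseteq L_1$ and $U_1\subseteq U_0$. If $L_k\subseteq L_{k+1}$ and $U_{k+1}\subseteq U_k$, then $\mathcal B(e;L_{k+1},U_{k+1})\subseteq\mathcal B(e;L_k,U_k)$. So the thresholds are nested, and therefore so are the next sets.

Finally, suppose the membership of each $i$ in $L_k$ and $U_k$ depends only on $u_1,\dots,u_i$. Then $\ell_k(e)$ and $h_k(e)$ depend only on $u_1,\dots,u_{e-1}$, and the same property holds for $k+1$. ∎

*Proof of Lemma 5.2.* The case $k=0$ is trivial. Assume the claim for $k$. A transaction on $e$ that begins at or after $t_k$ reads a set $R$ with $(L_k)_{<e}\subseteq R\subseteq(U_k)_{<e}$. This holds even if its reads occur at different times, since the condition is bitwise.

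Hence $\ell_k(e)\le p(\Delta(e,R))\le h_k(e)$. The transaction writes 1 if $e\in L_{k+1}$ and 0 if $e\notin U_{k+1}$. From $t_{k+1}$ on, the latest write to each bit comes from such a transaction. ∎

## B Proof of the bound for Ser-d2g

In Appendices B and D we assume $\min F=0$. This loses no generality. Subtracting $\min F\ge0$ changes no decision, and Theorems 6.2 and 6.3 for the shifted function imply them for $F$. We then have $M\le F^*\le NM$.

Let $A^e=S\cap\{1,\dots,e\}$ and $B^e=A^e\cup V_{>e}$. For step $e$, write
$$(a_e,b_e)=\Delta(e,S),\quad p_e=p(a_e,b_e),\quad z_e=|a_e-b_e|,\quad m_e=\max\{a_e,b_e\},\quad \mu_e=\max\{m_e,\delta\}.$$
Then $a_e+b_e=2m_e-z_e\ge0$. Also put $y_e=|p_e-\frac12|=(1-\gamma)z_e/(4\mu_e)$. All these quantities depend only on $u_1,\dots,u_{e-1}$. Define
$$\Xi=E\Big[\sum_e z_e^2/\mu_e\Big].$$

**Lemma B.1.** $E[F(S)]\ge(\frac12-\gamma^2)F^*+\Xi/80$.

*Proof.* We use the hybrid argument of [2]. Let $O$ be optimal and let $O^e=(O\cup A^e)\cap B^e$. Condition on $u_1,\dots,u_{e-1}$ and drop the subscript $e$.

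The expected increase of $F(A)+F(B)$ in step $e$ is
$$g=pa+(1-p)b=m-z/2+yz\ge0 .$$
If $e\in O$, the hybrid set changes only on rejection, and by submodularity its value then falls by at most $a$. If $e\notin O$, it changes only on acceptance, and its value falls by at most $b$. So the expected loss is at most $\max\{(1-p)a,\,pb\}$.

By symmetry assume $a\ge b$. Since $a+b\le2\mu$, we have $(1-p)a-pb=z/2-y(a+b)\ge0$. The expected loss is therefore at most $(\frac12-y)m=g/2-\sigma$, where
$$\sigma=\frac{yz}2+ym-\frac z4\ \ge\ \frac{z^2}{16\mu}+ym-\frac z4 .$$

*Case 1: $m\ge\delta$.* Here $\mu=m$, and by the AM–GM inequality
$$\frac z4-ym=\frac{\gamma z}4\le\frac{z^2}{32m}+\frac{\gamma^2m}2 .$$
Moreover $g\ge m-\frac z2+\frac{z^2}{8m}=\frac m2+\frac{(2m-z)^2}{8m}\ge\frac m2$. Hence $\sigma\ge z^2/(32\mu)-\gamma^2g$.

*Case 2: $m<\delta$.* Here $z\le2\delta$, so $\sigma\ge z^2/(32\mu)-\delta/2$.

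In both cases the expected loss is at most $(\frac12+\gamma^2)g+\delta/2-z^2/(32\mu)$. We sum over $e$, using $O^0=O$, $O^N=S$, $\sum_eE[g_e]\le2E[F(S)]$ and $N\delta\le\gamma^2F^*$. This gives
$$(2+2\gamma^2)\,E[F(S)]\ge(1-\gamma^2/2)F^*+\Xi/32 .$$
The lemma follows from $\frac{1-\gamma^2/2}{2+2\gamma^2}\ge\frac12-\gamma^2$ and $2+2\gamma^2\le\frac52$. ∎

**Lemma B.2.** $\Xi\ge F^*/(576N)$.

*Proof.* Let $T$ be the first $i$ with $\sum_{e\le i}z_e>F^*$, or $N$ if there is none. This is a stopping time. Let $Z=\sum_{e\le T}z_e$. Since $z_e\le2M$, we have $Z\le3F^*$.

*Step 1: bounding $\Xi$ by $Z$.* Step $e$ increases $F(A)+F(B)$ by $a_e$ or $b_e$, so by at least $m_e-z_e$. Hence $\sum_{e\le T}\mu_e\le N\delta+2F^*+Z\le6F^*$. By the Cauchy–Schwarz inequality,
$$\Xi\ge E[Z^2]/(6F^*). \tag{2}$$

*Step 2: a variance bound.* Let $G_e=F(A^e)-F(B^e)$. Its increment is $a_e$ with probability $p_e$ and $-b_e$ otherwise. The conditional mean $d_e$ of the increment satisfies $|d_e|\le z_e/2+y_e(a_e+b_e)\le z_e$. The conditional variance is $q_e=p_e(1-p_e)(a_e+b_e)^2$.

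We have $|G_T|\le Z$, because $G_N=0$, and because $|G_T|\le F^*<Z$ when $T<N$. Since $G_0$ is a constant and martingale increments are orthogonal,
$$E\Big[\sum_{e\le T}q_e\Big]=\operatorname{Var}\Big(G_T-\sum_{e\le T}d_e\Big)\le4E[Z^2].$$
If $z_e\le m_e$, then $y_e\le\frac14$ and $a_e+b_e\ge m_e$, so $q_e\ge\frac3{16}m_e^2$. Otherwise $m_e^2\le z_e^2$. Therefore
$$E\Big[\sum_{e\le T}m_e^2\Big]\le\Big(\frac{64}3+1\Big)E[Z^2]\le23E[Z^2]. \tag{3}$$

*Step 3: the marginals cannot all be small.* For any $Y\subseteq V$, the sets $(Y\cup A^e)\cap B^e$ lead from $Y$ to $S$. Step $e$ flips at most the element $e$, whose marginal there lies in $[-b_e,a_e]$. So $|F(Y)-F(S)|\le\sum_em_e$. Applying this to a maximizer and a minimizer of $F$ gives $F^*\le2\sum_em_e$.

If $T=N$, it follows that $\sum_{e\le T}m_e^2\ge(F^*)^2/(4N)$. If $T<N$, then $Z>F^*$. In either case
$$Z^2+\sum_{e\le T}m_e^2\ge\frac{(F^*)^2}{4N}.$$
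With (3) this gives $E[Z^2]\ge(F^*)^2/(96N)$, and (2) completes the proof. ∎

Theorem 6.2 follows from the two lemmas, because $80\cdot576<50000$.

## C An inequality for the damped rule

Write $p=\gamma/2+(1-\gamma)r$, where
$$r(a,b)=\frac12+\frac{a-b}{4\max\{a,b,\delta\}}\in[0,1].$$
Note that $r(b,a)=1-r(a,b)$. For a point $P=(a,b)$ let $w(P)=a+b$. Points are compared coordinatewise.

**Lemma C.1.** The following hold on $H$.

1. If $P\le C$, then $r(P)w(C)\ge r(C)w(P)$ and $(1-r(P))w(C)\ge(1-r(C))w(P)$.
2. The function $r$ is nondecreasing in $a$ when $b\ge0$, and nonincreasing in $b$ when $a\ge0$.
3. Along axis-parallel lines, $r$ is continuous and piecewise smooth, with derivative at most $1/(4\max\{a,b,\delta\})$ in absolute value.

*Proof.* Fix $b$ and let $\kappa=\max\{b,\delta\}$. For $a<\kappa$ we have $\partial_ar=1/(4\kappa)$. For $a>\kappa$ we have $\partial_ar=b/(4a^2)$ and $|b|\le a$. Together with symmetry, this gives parts 2 and 3.

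Next we check that $-(1-r)\le w\,\partial_ar\le r$. For $a<\kappa$, the derivative is positive and
$$w\,\partial_ar=\frac{a+b}{4\kappa}\le\frac{2\kappa+a-b}{4\kappa}=r.$$
For $a>\kappa$, we have $w|\partial_ar|\le w/(4a)=1-r\le r$.

Thus $r/w$ and $(1-r)/w$ are nonincreasing in $a$ where $w>0$. By symmetry they are also nonincreasing in $b$. This proves part 1, the case $w(P)=0$ being trivial. ∎

**Lemma C.2.** Let $P=(a,b)$ and $Q=(a',b')$ lie in $H$, with $h=r(P)\ge\ell=r(Q)$. Let $\alpha=|a-a'|$, $\beta=|b-b'|$ and $W=\max\{a,a'\}+\max\{b,b'\}$. Then
$$(h-\ell)W\le h\alpha+(1-\ell)\beta .$$

*Proof.* We may assume $W>0$. Let $C$ be the coordinatewise maximum of $P$ and $Q$, so that $w(C)=W$, and let $c=r(C)$. The statement is invariant under replacing $(P,Q)$ by $((b',a'),(b,a))$. We call this the symmetry.

*Case 1: $a\ge a'$ and $b\le b'$.* Put $s=w(Q)/W=1-\alpha/W$ and $t=w(P)/W=1-\beta/W$. Both lie in $[0,1]$. The claim is equivalent to $hs+(1-\ell)t\le1$. Lemma C.1(1) gives $\ell\ge cs$ and $1-h\ge(1-c)t$. Hence
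$$hs+(1-\ell)t\le s-(1-c)st+t-cst=1-(1-s)(1-t)\le1 .$$

*Case 2: $a\ge a'$ and $b\ge b'$.* Suppose first that $a<0$. Then $h\le\frac12\le1-\ell$. Lemma C.1(1) for $Q\le P$ gives $(h-\ell)W\le h(\alpha+\beta)$, which suffices.

Now suppose $a\ge0$. Then $r(a,b')\ge h$ by Lemma C.1(2). Lemma C.1(1) for $Q\le(a,b')$ gives $\ell(W-\beta)\ge h(W-\alpha-\beta)$, that is, $(h-\ell)(W-\beta)\le h\alpha$. Adding $(h-\ell)\beta\le(1-\ell)\beta$ proves the claim.

*Case 3: $a\le a'$ and $b\le b'$.* The symmetry turns this into Case 2.

*Case 4: $a\le a'$ and $b\ge b'$.* Here $C=(a',b)$ and $a'+b>0$. The symmetry preserves this case and exchanges $a'$ with $b$, so we may assume $a'\ge0$. Then $\ell\ge c$ by Lemma C.1(2).

If $b\ge0$, then also $h\le c$, so $h=\ell$ and there is nothing to prove. If $b<0$, then $h,c\ge\frac12$. Lemma C.1(1) for $P\le C$ then gives
$$(h-\ell)W\le(h-c)W\le(1-c)\alpha\le h\alpha. \qquad ∎$$

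**Lemma C.3.** Let $\ell$ and $h$ be the minimum and maximum of $p$ on a nonempty region $([\bar a-\alpha,\bar a]\times[\bar b-\beta,\bar b])\cap H$. Then
$$(h-\ell)(\bar a+\bar b)\le(1-\gamma/2)\big(h\alpha+(1-\ell)\beta\big), \tag{4}$$
$$(h-\ell)\max\{\bar a,\bar b,\delta\}\le\tfrac54(\alpha+\beta). \tag{5}$$

*Proof.* Let $P=(a,b)$ attain $h$ and let $Q=(a',b')$ attain $\ell$. Put $\alpha'=\bar a-\max\{a,a'\}$ and $\beta'=\bar b-\max\{b,b'\}$. These are non-negative, with $|a-a'|+\alpha'\le\alpha$ and $|b-b'|+\beta'\le\beta$.

The difference $r(P)-r(Q)$ is at most $r(P)$ and at most $1-r(Q)$. Adding $(r(P)-r(Q))(\alpha'+\beta')$ to the inequality of Lemma C.2 therefore gives
$$(r(P)-r(Q))(\bar a+\bar b)\le r(P)\alpha+(1-r(Q))\beta .$$
Multiply by $1-\gamma$. The left side becomes $(h-\ell)(\bar a+\bar b)$, and the right side becomes $(h-\frac\gamma2)\alpha+(1-\ell-\frac\gamma2)\beta$. Since $h\le1$ and $1-\ell\le1$, this proves (4).

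For (5), let $\nu=\max\{\bar a,\bar b,\delta\}$. The claim is trivial if $\nu\le\alpha+\beta$, so assume otherwise. Move from $P$ to $Q$ one coordinate at a time, making increases before decreases. This path stays in the region and has length at most $\alpha+\beta$. At each of its points, the maximum of the two coordinates and $\delta$ is at least $\nu-\alpha-\beta$. By Lemma C.1(3),
$$(h-\ell)(\nu-\alpha-\beta)\le(\alpha+\beta)/4.$$
Since $h-\ell\le1$, this implies (5). ∎

## D Proof of convergence to the serial output

**Lemma D.1 (conservation).** Let $L\subseteq U\subseteq V$, and put
$$\alpha(e)=\Delta_+(e,L)-\Delta_+(e,U),\qquad\beta(e)=\Delta_-(e,U)-\Delta_-(e,L),$$
$$W(e)=\Delta_+(e,L)+\Delta_-(e,U).$$
These numbers are non-negative, and
$$\sum_{e\in U}\alpha(e)+\sum_{e\notin L}\beta(e)=\sum_{e\in U\setminus L}W(e).$$

*Proof.* Non-negativity follows from the monotonicity of $\Delta_\pm$ and from $\Delta(e,U)\in H$. For every $X\subseteq V$, telescoping gives
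$$\sum_{e\in X}\Delta_+(e,X)=F(X)-F(\emptyset),\qquad\sum_{e\notin X}\Delta_-(e,X)=F(X)-F(V). \tag{6}$$
Using (6) for $X=L$ and $X=U$, we obtain
$$\sum_{e\in U}\alpha(e)=\sum_{e\in U\setminus L}\Delta_+(e,L)+F(L)-F(U),$$
$$\sum_{e\notin L}\beta(e)=\sum_{e\in U\setminus L}\Delta_-(e,U)+F(U)-F(L).$$
Adding the two equations proves the lemma. ∎

Let $\alpha_k,\beta_k,W_k$ be these quantities for $(L_k,U_k)$, with the argument $e$ suppressed. Let $\theta=1-\gamma/2$, and define
$$\Psi_k=E\Big[\sum_e\big(h_k\alpha_k+(1-\ell_k)\beta_k\big)\Big].$$

**Lemma D.2 (contraction).** For $k\ge1$, $\Psi_k\le(4/\gamma)\,\theta^{k-1}F^*$.

*Proof.* Condition on $u_1,\dots,u_{e-1}$. By Lemma 5.1 this fixes $\alpha_k(e)$, $\beta_k(e)$ and $W_k(e)$. The events $e\in U_k$, $e\notin L_k$ and $e\in U_k\setminus L_k$ then have probabilities $h_{k-1}$, $1-\ell_{k-1}$ and $h_{k-1}-\ell_{k-1}$. Using the nesting of the thresholds, and then taking expectations in Lemma D.1,
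$$\Psi_k\le E\Big[\sum_e\big(h_{k-1}\alpha_k+(1-\ell_{k-1})\beta_k\big)\Big]=E\Big[\sum_e(h_{k-1}-\ell_{k-1})W_k\Big]. \tag{7}$$
The sets are nested, so $W_k\le W_{k-1}$. Inequality (4) for $\mathcal B(e;L_{k-1},U_{k-1})$ now gives $\Psi_k\le\theta\Psi_{k-1}$.

It remains to bound $\Psi_1$. Let $L'=\{e:u_e<\gamma/2\}$ and $U'=\{e:u_e<1-\gamma/2\}$. Then $L'\subseteq L_1$ and $U_1\subseteq U'$. By (7),
$$\Psi_1\le E\Big[\sum_eW_1\Big]\le E\Big[\sum_e\Delta_+(e,L')+\sum_e\Delta_-(e,U')\Big].$$
Each of the events $e\in L'$ and $e\notin U'$ has probability $\gamma/2$ and is independent of the earlier seeds. By (6), the last expression therefore equals
$$\frac2\gamma\,E\big[F(L')-F(\emptyset)+F(U')-F(V)\big]\le\frac4\gamma F^*. \qquad ∎$$

*Proof of Theorem 6.3.* Both bounds are trivial for $k\le1$, so let $k\ge2$. Put
$$\nu(e)=\max\{\Delta_+(e,L_{k-1}),\,\Delta_-(e,U_{k-1}),\,\delta\},\qquad\Gamma=\sum_{e\in U_k\setminus L_k}\nu(e).$$
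We condition on earlier seeds as before. We then apply (5), the bounds $h_{k-1}\ge\gamma/2$ and $1-\ell_{k-1}\ge\gamma/2$, and Lemma D.2:
$$E[\Gamma]=E\Big[\sum_e(h_{k-1}-\ell_{k-1})\nu\Big]\le\frac54E\Big[\sum_e(\alpha_{k-1}+\beta_{k-1})\Big]\le\frac5{2\gamma}\Psi_{k-1}\le\frac{10}{\gamma^2}\theta^{k-2}F^*.$$
Since $3/4\le\theta\le e^{-\gamma/2}$, this is at most $18\gamma^{-2}e^{-\gamma k/2}F^*$.

Any $X$ between $L_k$ and $U_k$ can be turned into $S$ by flipping distinct elements of $U_k\setminus L_k$. Every intermediate set $Y$ lies between $L_{k-1}$ and $U_{k-1}$, so submodularity gives
$$-\Delta_-(e,U_{k-1})\le F(Y\cup e)-F(Y\setminus e)\le\Delta_+(e,L_{k-1}).$$
Hence $|F(X)-F(S)|\le\Gamma$, which proves the first bound.

If $K>k$, then $\Gamma\ge\delta$. The second bound follows from Markov's inequality and $F^*/\delta\le N^2/\gamma^2$. ∎

## E Proof of the lower bound

Let $\psi$ describe the regular rule in Theorem 6.4.

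**The instances.** Given $x\in(0,\frac12)$, put $y=\psi(x)$ and $\lambda=x-y$. Then $|y|\le\frac12$ and $|\lambda|<1$. Take $J$ layers of $n$ elements each, ordered layer by layer. For a set containing a fraction $f_j$ of layer $j$, let $v_j=(-1)^j(f_j-\frac12)$, and define
$$F=1+(x+y)v_1+\sum_{j=1}^{J-1}\Big(\frac12+2v_jv_{j+1}+\lambda(v_j+v_{j+1})\Big).$$
The $j$-th summand equals
$$(1+(-1)^j\lambda)\,f_j(1-f_{j+1})+(1-(-1)^j\lambda)\,f_{j+1}(1-f_j),$$
which is a directed cut function with non-negative weights. The remaining term is modular and non-negative. So $F$ is non-negative and submodular, and $M\le4/n$.

Set $v_0=y$. For an element of layer $j<J$, direct computation gives
$$\Delta_\pm=\frac{1\pm2(-1)^j(v_{j-1}+\lambda)}n ,$$
where $v_{j-1}$ is computed from the bits that the element reads. The sum of the two marginals is $2/n\ge M/2$.

The Dvoretzky–Kiefer–Wolfowitz inequality [13] says that the empirical distribution function of $n$ independent samples differs somewhere from the true one by more than $\eta$ with probability at most $2e^{-2n\eta^2}$. So, with probability at least $1-2Je^{-2n^{1/3}}$, the seeds of every layer have deviation at most $n^{-1/3}$. We work on this event.

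If all of layer $j<J$ reads the same value $v_{j-1}$, with $|v_{j-1}+\lambda|<\frac12$, then since $\psi$ is odd,
$$|v_j-\psi(v_{j-1}+\lambda)|\le n^{-1/3}. \tag{8}$$
Note that $y$ is a fixed point of the map $v\mapsto\psi(v+\lambda)$.

**Step 1: a good ratio forces a slope near 1.** Take $x=\sqrt\varepsilon$. Fix $J$ and let $n\to\infty$. By (8) and continuity, the serial run has $v_j\to y$ in probability for each $j<J$. Since $F$ is bounded uniformly in $n$,
$$\limsup_nE[F(S)]\le(J-2)(\tfrac12+2xy)+O(1).$$
The set with all $v_j=\frac12$ shows that $F^*\ge(J-1)(1+\lambda)$. Letting $J\to\infty$, the assumed ratio gives
$$(\tfrac12-\varepsilon)(1+\lambda)\le\tfrac12+2xy.$$
If $\lambda>0$, then $2xy\le2\varepsilon$, so $\lambda\le3\varepsilon/(\frac12-\varepsilon)\le7\varepsilon$. In all cases, therefore, $\psi(\sqrt\varepsilon)\ge\sqrt\varepsilon\,(1-7\sqrt\varepsilon)$.

Since $\psi(0)=0$, the mean value theorem gives a point of $(0,\frac12)$ where $\psi'\ge1-7\sqrt\varepsilon$. Since $\psi\le\frac12$, the same theorem on $[0,1/(2+14\sqrt\varepsilon)]$ gives a point where $\psi'\le1+7\sqrt\varepsilon$. By continuity of $\psi'$, some $x_0\in(0,\frac12)$ has a neighborhood within $(0,\frac12)$ on which $|\psi'-1|\le8\sqrt\varepsilon$.

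**Step 2: a slope near 1 preserves errors.** Use the instance with
$$x=x_0,\qquad k=\Big\lfloor\frac{\ln n}{320\sqrt\varepsilon}\Big\rfloor,\qquad J=k+2,$$
and let $n$ be large. Put $d_j=v_j-y$. While $|d_j|$ is below a fixed constant, (8) gives
$$d_{j+1}=s_jd_j+\xi_j,\qquad |\xi_j|\le n^{-1/3},\qquad |s_j-1|\le8\sqrt\varepsilon\le\tfrac12 .$$
Each $s_j$ lies in $[e^{-16\sqrt\varepsilon},e^{16\sqrt\varepsilon}]$. So a product of at most $k$ of them lies in $[n^{-1/20},n^{1/20}]$.

In the serial run, $|d_1|\le n^{-1/3}$. By induction, $|d_j|\le(k+1)n^{-17/60}$ for all $j\le k+1$.

For the parallel run, choose the initial memory so that layer 1 has $\frac12n^{-1/10}\le|d_1|\le n^{-1/10}$. In lock-step, the state of layer $j+1$ after epoch $j$ is computed from the state of layer $j$ after epoch $j-1$. The same recursion therefore holds along this diagonal.

By induction, all deviations on the diagonal are at most $n^{-1/20}+kn^{-17/60}=o(1)$, so the recursion remains valid. After epoch $k$,
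$$|d_{k+1}|\ge\tfrac12n^{-9/60}-kn^{-17/60}.$$
For large $n$ this exceeds the serial bound, so $X\ne S$ after epoch $k$. A lock-step execution that reaches $S$ stays there, so $S$ was not reached earlier either.

Finally $N=(k+2)n$, and hence $k\ge\varepsilon^{-1/2}(\ln N)/400$ for large $n$. This proves Theorem 6.4. ∎
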